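\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tmax}{\tau_{\rm max}}
\newcommand{\tdisc}{\tau_{\rm disc}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\title{The conservatism of analytic interpolation bounds\\ for real multiplicative uncertainty and time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to stabilize an uncertain plant is to cover the uncertainty by a disc at each frequency and solve a weighted Nevanlinna--Pick problem. For a given controller, the disc test can be arbitrarily conservative. We show in three settings that the loss is bounded independently of the plant once the controller is optimized. The first two concern scalar rational plants without poles or zeros on the imaginary axis, and closed loops with continuous frequency response. Let the uncertainty be stable, multiplicative, of relative size at most one, and affine in a real parameter vector from a symmetric convex body. Then the worst-case loss equals, up to absolute constants, the weak-type norm of the Hilbert transform in the norm defined by that body. It is therefore bounded in all dimensions for ellipsoids, and of order $\log d$ for a box with $d$ parameters. For an uncertain delay, the maximum margin lies between $2/\rho$ and $2\pi/\rho$, where $\rho$ is the optimal $\Hinf$ norm of $s$ times the complementary sensitivity. Both constants are best possible. Finally, for strictly proper rational plants with one real multiplicative uncertainty of relative size at most one in each input, real and complex $\mu$-synthesis differ by a factor bounded in terms of the number of inputs alone.
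\end{abstract}

\section{Introduction}

The largest perturbation that feedback can accommodate is easy to compute for only a few kinds of uncertainty. For an uncertain gain or phase, a conformal map reduces the question to Nevanlinna--Pick interpolation \cite{tannenbaum,kt,dft}. For a perturbation bounded in modulus at each frequency, it is a weighted problem of the same type \cite{kimura}. Other uncertainties are commonly reduced to this last case, by covering their values at each frequency with a disc \cite{sp}.

For time delay, this gives the lower bounds on the maximum delay margin in \cite{wang,qi}. Ringh, Karlsson and Lindquist \cite{rkl18,rkl} improved these bounds by moving the center of the disc that confines the interpolant, and extended the method to general stable multiplicative perturbations in \cite{rkl20}. The upper bounds on the delay margin in \cite{mm,ju} are in general not tight, and in some examples of \cite{rkl} the gap is wide. For real parameters, the structure can be exploited by the convex parametrization of Rantzer and Megretski \cite{rm} or by mixed $\mu$-synthesis \cite{young}. All these refinements raise the same question: how much can be gained over the plain disc, by any method?

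For a fixed controller there is no limit. Unit feedback around $2/(s^2+\epsilon s-1)$ tolerates gain changes of $\pm25\%$ for every $\epsilon>0$, while the disc test certifies only changes of order $\epsilon$. The relevant comparison, however, is between the best design for the true uncertainty and the best design for the discs. For pure gain or phase uncertainty it can be read off from the formulas in \cite{kt,dft}. We know of no corresponding result for delays or for general frequency-dependent parametric families.

Our main result, Theorem~\ref{thm:main}, answers the question for scalar plants and stable multiplicative perturbations that are affine in real parameters from a symmetric convex body and have relative size at most one. The order of the plant and the complexity of the weights play no role. Up to absolute constants, the worst-case loss is a classical quantity of harmonic analysis, the Hilbert transform constant of the parameter set. The proof uses the corona theorem to remove the high peaks from a robust closed loop, without increasing its sensitivity by more than a constant factor at any frequency. For time delay, explicit transformations give the best constants.

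Section~\ref{sec:setting} introduces the setting, and Section~\ref{sec:real} treats real parameters. In Section~\ref{sec:delay} we determine the maximum delay margin within a factor $\pi$. Section~\ref{sec:multiple} considers simultaneous margins and plants with several inputs. Examples and conclusions are given in Sections~\ref{sec:examples} and \ref{sec:conclusions}, and the longer proofs in the appendix.

\section{Stability margins and covering discs}\label{sec:setting}

Let $\Hinf$ be the algebra of bounded analytic functions in the open right half plane $\C_+$. Let $\A$ consist of those that extend continuously to the closed half plane, including $\infty$. A function is \emph{real} if $F(\bar s)=\overline{F(s)}$. When convenient, we identify $\C_+$ with the unit disc through $\zeta=(1-s)/(1+s)$. Normalized arc length on the unit circle is denoted by $\nu$.

Except in Section~\ref{sec:mimo}, the plant $P$ is scalar, proper and real-rational, with no poles or zeros on $i\R$. Its poles in $\C_+$ are $p_1,\dots,p_n$, $n\ge1$, and its zeros in $\C_+$ are $z_1,\dots,z_m$. A controller $K$ is represented by $T=PK/(1+PK)$, and we write $S=1-T$. We call a real $T\in\Hinf$ \emph{admissible} if
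\begin{equation}\label{eq:interp}
T(p_j)=1,\qquad T(z_j)=0
\end{equation}
for all $j$, with multiplicities.

Let $\Omega\subset\Hinf$ be a set of multiplicative perturbations with $1\in\Omega$. We call $T$ \emph{robust} for $\Omega$ if it is admissible, belongs to $\A$, and
\begin{equation}\label{eq:robust}
1+T(\Delta-1)=S+T\Delta\quad\text{is invertible in $\Hinf$ for every }\Delta\in\Omega .
\end{equation}
This is the framework of \cite{rkl20}. It includes every rational controller that stabilizes all the plants $P\Delta$.

The covering discs have radius $w(\omega)=\sup_{\Delta\in\Omega}|\Delta(i\omega)-1|$, and the associated interpolation problem has the value
\[
\gamma(w)=\inf\{\|wT\|_\infty : T\text{ admissible}\},
\]
where the norm is taken on $i\R$. By the small gain theorem, a design with $\|wT\|_\infty<\beta$ tolerates every stable $\Delta$ with $|\Delta-1|\le w/\beta$. If a robust $T$ exists although $\gamma(w)>1$, then $\gamma(w)$ is the factor by which the discs must be shrunk before the interpolation method succeeds. This is our measure of conservatism.

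The following standard fact shows that implementability costs nothing.

\begin{lemma}\label{lem:rational}
Let $w\ge0$ be continuous on $\R\cup\{\infty\}$, or let $w(\omega)=|\omega|$. Then $\gamma(w)$ is approached by rational admissible functions $T$ of arbitrarily high relative degree, and hence by strictly proper rational controllers $K=T/(PS)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rational}.
\end{IEEEproof}

\section{Real parameters and the Hilbert transform}\label{sec:real}

Let $\Theta=-\Theta\subset\R^d$ be compact and convex with nonempty interior, and give $\C^d$ the norm
\[
\|x\|=\max_{\theta\in\Theta}|\theta^\top x| .
\]
For a real $V\in\A^d$, consider the family
\begin{equation}\label{eq:affine}
\Omega=\{1+\theta^\top V:\theta\in\Theta\},\qquad w(\omega)=\|V(i\omega)\| .
\end{equation}
Define the \emph{worst-case loss} $G(\Theta)$ as the supremum of $\gamma(w)$ over all plants $P$ and all $V$ such that $w\le1$ and a robust $T$ exists.

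Next, let $h(\Theta)$ be the smallest constant such that
\begin{equation}\label{eq:weak}
\nu\{\|F\|>\lambda\}\le\frac{h(\Theta)}{\lambda}\int\|\re F\|\,d\nu
\end{equation}
for all $\lambda>0$ and all $\C^d$-valued polynomials $F(\zeta)$ with $F(0)=0$. The imaginary part of $F$ is the periodic Hilbert transform of its real part. Up to absolute constants, $h(\Theta)$ is therefore the weak-type $(1,1)$ norm of that transform on functions with values in $(\R^d,\|\cdot\|)$. It is finite by Kolmogorov's theorem \cite[Ch.~III]{garnett}, and $F=\zeta x$ shows that $h(\Theta)\ge1$. By uniform approximation, \eqref{eq:weak} extends from polynomials to the disc algebra.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ for which the following holds, with $h=h(\Theta)$.
\begin{enumerate}
\item If $T$ is robust for \eqref{eq:affine}, then there is an admissible $T'$ such that, almost everywhere on $i\R$,
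\begin{equation}\label{eq:redesign}
w|T'|\le C(h+w),\qquad |1-T'|\le C|1-T|,\qquad |T'|\le C(1+w/h)|T| .
\end{equation}
\item The worst-case loss satisfies
\[
h/30\le G(\Theta)\le 2Ch .
\]
The lower bound holds already for first-order plants, rational $V$ and the controller $K=1$.
\end{enumerate}
\end{thm}

Thus, when $w\le1$, stabilizability of the real family implies that one rational controller stabilizes $P\Delta$ for \emph{all} stable $\Delta$ with $|\Delta-1|\le w/(3Ch)$. The last two inequalities in \eqref{eq:redesign} show that $T'$ also inherits any frequency-wise specification on $|S|$ and $|T|$, up to a constant factor.

\begin{cor}\label{cor:shapes}
$G(\Theta)$ is bounded by an absolute constant for ellipsoids, and by a constant depending only on $p$ for $\ell^p$ balls with $1<p<\infty$. For the box $[-1,1]^d$ it lies between two positive absolute multiples of $\log(1+d)$. For every $\Theta$ it is at most an absolute multiple of $\sqrt d$.
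\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:shapes}.
\end{IEEEproof}

\subsection{Removing the peaks of a closed loop}

We use Carleson's corona theorem \cite{carleson}, \cite[Ch.~VIII]{garnett}. It states that if $f_1,\dots,f_N\in\Hinf$ satisfy $|f_j|\le1$ and $\sum|f_j|\ge\delta>0$ in $\C_+$, then $\sum b_jf_j=1$ for some $b_j\in\Hinf$ whose norms are bounded in terms of $N$ and $\delta$ only. If the $f_j$ are real, the $b_j$ can be made real by averaging $b_j(s)$ and $\overline{b_j(\bar s)}$.

\begin{lemma}\label{lem:peaks}
Let $T$ be admissible, let $W\in\Hinf$ be real, and let $h>0$. Let $M$ be a real outer function with $|M|=h+|WT|$ on $i\R$, and assume that
\begin{equation}\label{eq:interior}
|M(s)|\le A\,\bigl(h+|W(s)T(s)|\bigr)\qquad\text{for all }s\in\C_+ .
\end{equation}
Then there is an admissible $T'$ such that, almost everywhere on $i\R$,
\[
|T'|\le C_A\frac{h+|W|}{h+|WT|}\,|T|,\qquad |1-T'|\le C_A|1-T|,
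\]
where $C_A$ depends only on $A$.
\end{lemma}
\begin{IEEEproof}
The functions $h/M$ and $WT/M$ are bounded by $1$, and the sum of their moduli is at least $1/A$. Hence $ha+WTb=M$ for some real $a,b\in\Hinf$ of norm at most $C_A$. Set
\[
T'=T\,\frac{ha+Wb}{M},\qquad\text{so that}\qquad 1-T'=(1-T)\,\frac{ha}{M}.
\]
Both fractions are in $\Hinf$, so $T'$ satisfies \eqref{eq:interp}. The bounds are read off from the two formulas.
\end{IEEEproof}

Condition \eqref{eq:interior} allows $WT$ to have arbitrarily high peaks, provided that they are narrow at every scale. Robustness to real parameters forces exactly this. In what follows we exclude the trivial case $w\equiv0$ and let $W$ be a real outer function with modulus $w$. Then $|\Delta-1|\le|W|$ throughout $\C_+$ for each $\Delta\in\Omega$.

\begin{lemma}\label{lem:narrow}
If $T$ is robust for \eqref{eq:affine}, then \eqref{eq:interior} holds with $h=h(\Theta)$ and $A=19$.
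\end{lemma}
\begin{IEEEproof}
We work in the disc and put $H=TV$. The first step is the multiplier construction of \cite{rm}. The function $1+\theta^\top H(\zeta)$ does not vanish for $\theta\in\Theta$ and $|\zeta|\le1$, so it has a continuous argument $u_\theta(\zeta)$ with $u_0=0$. As $\theta$ runs through a segment, its value runs through a segment that misses $0$. Hence $|u_\theta-u_{\theta'}|<\pi$.

Approximate $\frac12(\max_\theta u_\theta+\min_\theta u_\theta)$ uniformly on the circle by the imaginary part of a polynomial $\psi$, and put $\alpha=e^{-\psi}$. If the approximation is close enough, every $\alpha(1+\theta^\top H)$ has positive real part on the circle, and hence in the disc. Since $\Theta$ is symmetric,
\begin{equation}\label{eq:mult}
\|\re(\alpha H)\|<\re\alpha\qquad\text{for }|\zeta|\le1 .
\end{equation}

Fix a point of the open disc. After composing $\alpha$, $H$ and $M$ with an automorphism, we may take it to be $0$. Scale $\alpha$ by a positive number so that $|\alpha(0)|=1$. By \eqref{eq:mult}, the function $F=\alpha H-\alpha(0)H(0)$ satisfies $\int\|\re F\|\,d\nu\le2$. Thus \eqref{eq:weak} gives
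\[
\int\|F\|^{1/2}d\nu\le\int_0^\infty\min(1,2h/t^2)\,dt=2\sqrt{2h}.
\]
Moreover $|\alpha|^{1/2}\le\sqrt2\,\re\sqrt\alpha$, so $\int|\alpha|^{1/2}d\nu\le\sqrt2$. Consequently
\[
\int\bigl(h|\alpha|+\|\alpha H\|\bigr)^{1/2}d\nu\le3\sqrt{2h}+\|H(0)\|^{1/2}\le\sqrt{19}\,\bigl(h+\|H(0)\|\bigr)^{1/2}.
\]
Since $\int\log|\alpha|\,d\nu=0$, Jensen's inequality yields
\[
|M(0)|=\exp\int\log(h+\|H\|)\,d\nu\le19\,(h+\|H(0)\|).
\]
Finally, $\|H\|\le|WT|$ at interior points.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:peaks} and \ref{lem:narrow} give \eqref{eq:redesign}. If $w\le1$, it follows that $\gamma(w)\le C(h+1)\le2Ch$. The lower bound is proved in Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}\label{rem:size}
The restriction on the size of $w$ in the definition of $G$ cannot be dropped. Take $\Theta=[-1,1]$, $V=\frac12(s^2+\epsilon s+1)^{-1}$ and $P=(s+1)^2/((s-\epsilon)^2+1)$. Every $1+\theta V$ is invertible in $\A$, and a large constant gain makes $T$ uniformly close to $1$, hence robust. But $\gamma(w)\ge|V(\epsilon+i)|\to\infty$ as $\epsilon\to0$.
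\end{remark}

\subsection{Polynomial dependence on the parameters}

Affine dependence is needed for the sharp order of the loss, but not for its independence of the plant. There is an absolute constant $c_0$ such that every complex polynomial $q$ of degree at most $N$ in each of $d$ variables satisfies
\begin{equation}\label{eq:remez}
2^{-d}\int_{[-1,1]^d}\log|q(\theta)|\,d\theta\ge\log\max_{[-1,1]^d}|q|-c_0Nd .
\end{equation}
Indeed, for $d=1$ and $q=\theta-z$, the mean of $\log|q|$ minus its maximum is continuous in $z$ and tends to $0$ at infinity. The general case follows by factoring and treating one variable at a time.

\begin{prop}
Let $\Omega=\{\Delta_\theta:\theta\in[-1,1]^d\}$, where $\Delta_0=1$ and $\Delta_\theta$ is a polynomial of degree at most $N$ in each $\theta_k$, whose coefficients are real functions in $\A$. If $T$ is robust for $\Omega$, then some admissible $T'$ satisfies \eqref{eq:redesign} with $h=1$ and with $C$ depending only on $Nd$.
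\end{prop}
\begin{IEEEproof}
Let $U$ be the mean of $\log|1+T(\Delta_\theta-1)|$ over $\theta$. It is harmonic in $\C_+$, continuous up to the boundary, and at most $\log(1+|WT|)$. On $i\R$,
\[
\max_\theta|1+T(\Delta_\theta-1)|\ge\max(1,w|T|-1)\ge(1+w|T|)/3 .
\]
By \eqref{eq:remez}, $\log|M|\le U+c_0Nd+\log3$ on $i\R$, and hence in $\C_+$. Now apply Lemma~\ref{lem:peaks}.
\end{IEEEproof}

\section{Sharp bounds on the delay margin}\label{sec:delay}

Let $\Omega_\tau=\{e^{-ts}:0\le t\le\tau\}$. The maximum delay margin $\tmax$ is the supremum of those $\tau$ for which a robust $T$ exists. The covering radius is $\phi_\tau(\omega)=2\sin\min(\tau|\omega|/2,\pi/2)$, and
\[
\tdisc=\sup\{\tau:\gamma(\phi_\tau)<1\}
\]
is the bound computed by \cite[Alg.~1]{rkl}. It dominates the bounds of \cite{qi}, which use rational overestimates of $\phi_\tau$. Since $\phi_\tau$ saturates at $2$, a bound on $\gamma(\phi_\tau)$ does not by itself compare $\tdisc$ with $\tmax$, and a different argument is needed. Define
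\[
\rho=\inf\{\|sT\|_\infty:T\text{ admissible}\}.
\]
This is the least norm of an $F\in\Hinf$ that agrees with $s$ at the $p_j$ and with $0$ at the $z_j$; see Appendix~\ref{app:rational}. For simple nodes $v=(p_1,\dots,p_n,z_1,\dots,z_m)$ and values $y=(p_1,\dots,p_n,0,\dots,0)$, it is thus the least positive number for which
\begin{equation}\label{eq:pick}
\left[\frac{\rho^2-y_j\bar y_k}{v_j+\bar v_k}\right]_{j,k=1}^{n+m}\succeq0 ,
\end{equation}
and it is found from one generalized eigenvalue problem.

\begin{thm}\label{thm:delay}
For every plant as in Section~\ref{sec:setting},
\begin{equation}\label{eq:chain}
\frac1\rho\le\tdisc\le\frac2\rho\le\tmax\le\frac{2\pi}\rho .
\end{equation}
Over all such plants, the minimum of $\rho\,\tmax$ is $2$ and its supremum is $2\pi$. The same statements hold if only proper rational controllers are allowed.
\end{thm}
\begin{IEEEproof}
The first inequality is the classical estimate $\phi_\tau\le\tau|\omega|$. For the second, suppose that $T$ is admissible with $\|\phi_\tau T\|_\infty<1$, and scale time so that $\tau=2$. Since $\phi_2(\omega)\ge2\sin\arctan|\omega|$, the function $g=2sT/(1+s)$ has norm less than $1$. Put
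\[
\tilde T=\frac{2T}{(1+s)(2-g)},\qquad\text{so that}\qquad 1-\tilde T=\frac{2S}{2-g},\qquad s\tilde T=\frac{g}{2-g}.
\]
Then $\tilde T$ is admissible, and $\rho\le1=2/\tau$. The third inequality follows from Lemma~\ref{lem:rational} and Proposition~\ref{prop:double} below. The last inequality and the sharpness are proved in Appendices~\ref{app:delay} and \ref{app:sharp}.
\end{IEEEproof}

The explicit bound $2/\rho$ is therefore never worse than the unshifted interpolation bound, and no lower bound on $\tmax$, shifted or not, can exceed it by more than a factor $\pi$. It is realized by adding a filter to a standard $\Hinf$ design, which doubles the small-gain guarantee.

\begin{prop}\label{prop:double}
Let the rational controller $K_0$ stabilize $P$, with complementary sensitivity $T_0$ of relative degree at least $2$ and $\|sT_0\|_\infty<\beta$. Then
\[
K=K_0\bigl(1+s^2T_0/\beta^2\bigr)
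\]
stabilizes $Pe^{-ts}$ for all $t\in[0,2/\beta]$.
\end{prop}
\begin{IEEEproof}
Scale time so that $\beta=1$, and put $F=sT_0$. The new closed loop is given by
\[
T=\frac{T_0(1+sF)}{1+F^2},\qquad S=\frac{1-T_0}{1+F^2}.
\]
It is admissible and strictly proper, since $\|F\|_\infty<1$. At $s=i\omega\ne0$, with $u=e^{-it\omega/2}F$, a direct calculation gives
\[
(1+F^2)(S+Te^{-it\omega})=u^2-2xu+1,\qquad x=\frac{\sin(t\omega/2)}{\omega}.
\]
For $0\le t\le2$ we have $x\in[-1,1]$. Both roots of the quadratic then lie on the unit circle, whereas $|u|<1$. At $s=0$ and $s=\infty$, $S+Te^{-ts}=1$. Thus $t\mapsto S+Te^{-ts}$ is a continuous path in $\A$ that starts at $1$ and has no boundary zeros. By the argument principle it has no zeros in $\C_+$ either.
\end{IEEEproof}

\begin{remark}
By \cite{kl}, a stable, strictly proper rational loop with $\tau\|sT\|_\infty<1$ remains $L_2$-stable under every time-varying delay with values in $[0,\tau]$. By \eqref{eq:chain}, a rational controller with this property exists for every $\tau<\tmax/(2\pi)$.
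\end{remark}

\section{Multiple margins and multiple inputs}\label{sec:multiple}

\subsection{Simultaneous gain, phase and delay margins}

The three maximum margins are approached by different controllers, which motivates the simultaneous problem in \cite{rkl}. The next result shows that their conflict is limited. Recall from \cite[Ch.~11]{dft} that the maximum gain and phase margins satisfy
\[
g_{\max}:=\frac{\sqrt{k_{\max}}-1}{\sqrt{k_{\max}}+1}=\sin\frac{\varphi_{\max}}2=\frac1{\gamma(1)},
\]
where $g_{\max}=1$ if $k_{\max}=\infty$.

\begin{cor}
Let $k>1$, $\varphi>0$ and $\tau>0$ satisfy
\[
\frac{k-1}{g_{\max}}+\pi\frac{\varphi}{\varphi_{\max}}+2\pi\frac{\tau}{\tmax}<\frac1{\sqrt2}.
\]
Then one rational controller stabilizes $\kappa e^{-i\psi}e^{-ts}P$ for all $\kappa\in[1,k]$, $|\psi|\le\varphi$ and $t\in[0,\tau]$. In particular, the three ratios can all equal $1/15$.
\end{cor}
\begin{IEEEproof}
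Put $a=k-1+\varphi$. The covering radius is at most $a+\tau|\omega|\le\sqrt2\,|a+i\tau\omega|$. Since $\gamma(1)\le\pi/\varphi_{\max}$ and $\rho\le2\pi/\tmax$, we have $a\gamma(1)+\tau\rho<1/\sqrt2$. Lemma~\ref{lem:rational} gives rational admissible $T_1,T_2$ of high relative degree with $a\|T_1\|_\infty+\tau\|sT_2\|_\infty<1/\sqrt2$. Then $T=(aT_1+\tau sT_2)/(a+\tau s)$ is admissible and satisfies the small gain condition.
\end{IEEEproof}

\subsection{Real and complex $\mu$-synthesis}\label{sec:mimo}

With independent uncertainties in several inputs, the disc test is replaced by the complex structured singular value $\mu$ \cite{doyle}. The corona argument extends to this case.

\begin{thm}\label{thm:mimo}
For each $d$ there is a constant $C_d$ with the following property. Let $P$ be a strictly proper real-rational plant with $d$ inputs, and let $V$ be diagonal, stable and real-rational with $\|V\|_\infty\le1$. Assume that one proper real-rational controller makes the loop with $P$ and $I+\operatorname{diag}(\theta)V$ internally stable for all $\theta\in[-1,1]^d$. Then $P$ has a proper real-rational stabilizing controller $K'$ for which $T'=(I+K'P)^{-1}K'P$ satisfies
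\[
\mu(VT')\le\inf_D\|DVT'D^{-1}\|_2\le C_d
\]
at every frequency. Here $\mu$ refers to complex diagonal perturbations, and $D$ ranges over the positive diagonal matrices.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:mimo}.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{One unstable pole and one nonminimum phase zero}

For real $p,z>0$, \eqref{eq:pick} gives $\rho=p(p+z)/|p-z|$, and hence
\[
\frac{2|p-z|}{p(p+z)}\le\tmax\le\frac{2\pi|p-z|}{p(p+z)} .
\]
This includes the range $p>z$, for which \cite{rkl} reports the true margin as unknown. The first example of \cite{rkl} has $p=0.1081$ and $z=10$. There $2/\rho\approx18.11$, while the exact value is $2/p-2/z\approx18.30$ \cite{mm}.

\subsection{Several unstable poles}

For two real unstable poles and no zeros in $\C_+$, \eqref{eq:pick} gives
\[
\rho=\tfrac12\Bigl(p_1+p_2+\sqrt{p_1^2+6p_1p_2+p_2^2}\Bigr).
\]
For any number of simple poles, let $\Lambda=\operatorname{diag}(p_j)$, $X=[1/(p_j+\bar p_k)]$ and $B=X^{-1/2}\Lambda X^{1/2}$. The Pick condition at the poles says that $\|B\|_2\le\rho$. The matrix $B+B^*$ has rank one and trace $2\sum\re p_j$. Hence $\rho\ge\sum\re p_j$, and
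\[
\tmax\le\frac{2\pi}{\sum_j\re p_j}.
\]
An upper bound that uses only a fixed number of the poles can therefore be off by a factor proportional to $n$.

\section{Conclusions}\label{sec:conclusions}

In the settings considered here, the unbounded conservatism of covering discs is a feature of analysis that disappears in synthesis. For affine real multiplicative uncertainty of relative size at most one, the remaining loss is of the order of the Hilbert transform constant of the parameter set. For delay, one Pick matrix determines the margin within the optimal factor $\pi$. We have not estimated the constant $C$ in Theorem~\ref{thm:main}, which comes from the corona theorem, and the growth of $C_d$ in Theorem~\ref{thm:mimo} is left open. Our results do not cover perturbations that move the unstable poles.

\appendix

\subsection{Proof of Lemma~\ref{lem:rational}}\label{app:rational}

Let $T$ be admissible and $w$ continuous on $\R\cup\{\infty\}$. The Fej\'er means $T_k$ of $T$ in the variable $\zeta$ are real-rational and converge to $T$ locally uniformly. Since $T$ is bounded and $w$ is uniformly continuous on the circle, $\limsup\|wT_k\|_\infty\le\|wT\|_\infty$. Both properties persist after multiplication by $(1+s/k)^{-N}$. The errors in \eqref{eq:interp} then tend to zero. They are removed by adding a linear combination, with coefficients tending to zero, of finitely many fixed stable real-rational functions of relative degree at least $N$. For $w=|\omega|$, apply the same argument to $(1+s)T$, with its own interpolation data and the weight $|\omega|/|1+i\omega|$.

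The same correction justifies \eqref{eq:pick}. If $T$ is admissible, then $F=sT$ solves the stated interpolation problem. Conversely, a solution $F$ may be taken real, and $F/(s+\epsilon)$ becomes admissible after a strictly proper correction that tends to zero with $\epsilon$. \hfill\IEEEQED

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

Fix a polynomial $F$ with $F(0)=0$ and $\int\|\re F\|\,d\nu=1$, and a level $\lambda>0$ with $\eta:=\nu\{\|F\|>\lambda\}>0$. Since $4e^2<30$, it suffices to show that $G(\Theta)\ge\lambda\eta/(4e^2)$.

\emph{Step 1: spreading the large values.} We use random rotations, an idea from \cite{stein}. Let $\xi_1,\xi_2,\dots$ be independent and uniform on the circle, and put
\[
q=e^{-\eta},\qquad Y_k=\sum_{j=1}^kq^jF(\xi_j),\qquad Y=\lim_{k\to\infty}Y_k .
\]
Let $J$ be the first $j$ with $\|F(\xi_j)\|>\lambda$, so that $\E J=1/\eta$. Let $\sigma$ be the first $k$ with $\|Y_k\|\ge q^{k+1}\lambda/2$. Since $\|Y_J-Y_{J-1}\|>q^J\lambda$, we have $\sigma\le J$.

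For each $y$, the function $\log\|y+q^jF(\cdot)\|$ is subharmonic and equals $\log\|y\|$ at $0$. Hence the conditional mean of $\log\|Y_N\|$ given $\xi_1,\dots,\xi_k$ is at least $\log\|Y_k\|$ for $N\ge k$. These functions are uniformly bounded above, so Fatou's lemma gives the same for $\log\|Y\|$. Summing over the events $\{\sigma=k\}$, we obtain
\[
\E\log\|Y\|\ge\log(\lambda/2)-\eta\,\E(J+1)\ge\log(\lambda/2)-2 .
\]
Consider the random polynomial $\Phi(\zeta)=\sum_{j\ge1}q^jF(\xi_j\zeta)$. At each point of the circle it is distributed as $Y$. Some realization therefore satisfies
\[
\Phi(0)=0,\qquad\int\log\|\Phi\|\,d\nu\ge\log\frac{\lambda}{2e^2},\qquad\int\|\re\Phi\|\,d\nu\le\sum_{j\ge1}q^j\le\frac1\eta .
\]

\emph{Step 2: real coefficients.} Let $\Phi^*$ be $\Phi$ with conjugated coefficients. For $|\xi|=1$, the polynomial $\Psi(\zeta)=\Phi(\xi\zeta)+\Phi^*(\bar\xi\zeta)$ is real and vanishes at $0$. If $\xi$ and $\zeta$ are independent and uniform on the circle, then so are $\xi\zeta$ and $\bar\xi\zeta$. Subharmonicity in the second of these variables shows that, for some $\xi$,
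\[
\int\log\|\Psi\|\,d\nu\ge\log\frac{\lambda}{2e^2},\qquad\int\|\re\Psi\|\,d\nu\le\frac2\eta .
\]

\emph{Step 3: the plant.} Let $\delta>0$. The function $\|\re\Psi\|$ is continuous and even on the circle. Hence there is a real polynomial $\alpha$ with $\re\alpha>\|\re\Psi\|$ on the circle and $\alpha(0)\le2/\eta+\delta$. Each $\alpha+\theta^\top\Psi$, $\theta\in\Theta$, then has positive real part in the closed disc. For small $\epsilon>0$, take
\[
P=\frac{\zeta}{\epsilon-\zeta},\qquad K=1,\qquad V=\frac{\epsilon\Psi}{\zeta\alpha}.
\]
Then $w\le1$ and $T=\zeta/\epsilon$. Since $1+T\theta^\top V=(\alpha+\theta^\top\Psi)/\alpha$, this $T$ is robust.

Let $W_1$ be outer with modulus $\|\Psi\|/|\alpha|$. It does not depend on $\epsilon$, and $w=\epsilon|W_1|$. Every admissible $T'$ vanishes at $\zeta=0$ and equals $1$ at $\zeta=\epsilon$. The maximum principle for $\epsilon W_1T'/\zeta$ gives $\gamma(w)\ge|W_1(\epsilon)|$. Letting $\epsilon\to0$, we find
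\[
G(\Theta)\ge|W_1(0)|\ge\frac{\lambda}{2e^2(2/\eta+\delta)} .
\]
Now let $\delta\to0$. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:shapes}}\label{app:shapes}

By Theorem~\ref{thm:main} it suffices to estimate $h$, and these estimates are classical. The constant $h$ is invariant under invertible linear maps, and $h(\Theta)\le r\,h(\Theta')$ if $\Theta'\subset\Theta\subset r\Theta'$. For $1<q<\infty$, the vector-valued Calder\'on--Zygmund theorem \cite{bcp}, in its periodic form, bounds $h$ by a constant depending only on $q$ times the norm of the Hilbert transform on $L_q(\nu;(\R^d,\|\cdot\|))$. If $\Theta$ is the $\ell^p$ ball and $q=p/(p-1)$, this is the scalar $L_q$ norm, by Fubini's theorem. The case $p=2$ covers ellipsoids, and John's ellipsoid theorem then gives the bound $\sqrt d$.

For the box, $\frac12\sum|x_k|\le\|x\|\le\sum|x_k|$, with equality on the right for real $x$. Let $a_k=h([-1,1])\int|\re F_k|\,d\nu$ and $a=\sum a_k$. Outside a set of measure $a/\lambda$, all $|F_k|\le\lambda$, and there
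\[
\|F\|\le\frac\lambda2+\sum_kg_k,\qquad g_k=\Bigl(\min(|F_k|,\lambda)-\frac\lambda{2d}\Bigr)_+ .
\]
Since $\int g_k\,d\nu\le a_k\log(2d)$, Markov's inequality gives $h\le h([-1,1])(1+2\log(2d))$.

For the reverse estimate, let $F_k=r\xi_k\zeta/(1-r\xi_k\zeta)$, where the $\xi_k$ are the $d$th roots of unity and $r=1-1/(2d)$. Since $1+2\re F_k$ is a Poisson kernel, $\int\|\re F\|\,d\nu\le d$. At every point of the circle,
\[
\sum_k|F_k|\ge\frac12\sum_{j=1}^d\frac{d}{1/2+\pi j}\ge\frac d8\log(1+d).
\]
Hence $h\ge\frac1{16}\log(1+d)$. \hfill\IEEEQED

\subsection{Proof that $\tmax\le2\pi/\rho$}\label{app:delay}

We first replace the delay by other functions, extending the all-pass substitution of \cite{mm}.

\begin{lemma}\label{lem:homotopy}
Let $T$ be robust for $\Omega_\tau$, $\tau>0$. Then $T(\infty)<1/2$, and $|T(i\omega)|<|S(i\omega)|$ for $|\omega|\ge2\pi/\tau$. Moreover, let $\Delta_\lambda(s)$ be continuous for $\lambda\in[0,1]$ and $\re s\ge0$, analytic in $\C_+$ and bounded by $1$, with $\Delta_0=1$. If
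\[
\Delta_\lambda(i\omega)\in\{e^{-it\omega}:0\le t\le\tau\}\qquad\text{for }|\omega|<2\pi/\tau,
\]
then no $S+T\Delta_\lambda$ has a zero with $\re s\ge0$.
\end{lemma}
\begin{IEEEproof}
The first claim is as in \cite{rkl}. If the real number $T(\infty)$ were at least $1/2$, then $e^{-\tau s}$ would tend to $1-1/T(\infty)\in[-1,1)$ along some sequence $s\to\infty$ with $\re s\ge0$, contradicting \eqref{eq:robust}. Hence $|T|<|S|$ near $\infty$. For $|\omega|\ge2\pi/\tau$ the numbers $e^{-it\omega}$ fill the unit circle, so $|T|\ne|S|$, and $|T|<|S|$ by continuity. It follows that no $S+T\Delta_\lambda$ vanishes on $i\R$ or in a fixed neighborhood of $\infty$. The number of zeros in $\C_+$ is thus independent of $\lambda$, and it is zero for $\lambda=0$.
\end{IEEEproof}

After scaling time, it suffices to show that $\rho\le1$ whenever some $T$ is robust for $\Omega_{2\pi}$. We use the function
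\[
c(s)=\sqrt{1+s^2}-s=e^{-\operatorname{arcsinh}s},
\]
familiar from Bode's ideal cutoff characteristic \cite{bode}. For $\re s\ge0$ it satisfies $0<|c|\le1$ and $1-c^2=2sc$, and $c\sim1/(2s)$ at infinity. For $|\omega|\le1$ we have $c(i\omega)=e^{-i\arcsin\omega}$ and
\begin{equation}\label{eq:arcsin}
4\arcsin|\omega|\le2\pi|\omega| .
\end{equation}
Lemma~\ref{lem:homotopy} therefore applies to $\Delta_\lambda=c^{4\lambda}$. Let $R_\lambda$ be the square root of $S+c^{4\lambda}T$ that is continuous in $(\lambda,s)$ with $R_0=1$, and put $R=R_1$. By continuity in $\lambda$,
\[
R=1\ \text{ where }sT=0,\qquad R=c^2\ \text{ where }S=0 .
\]
Also, $R$ is a real function that is positive on the positive axis, so $R\in\A$ and $R(\infty)=\sqrt{S(\infty)}$.

Put $B=S+c^2T$ and $E=B+R$. Since $S+T=1$,
\begin{equation}\label{eq:disc}
E^2-2BE=R^2-B^2=(1-c^2)^2ST=4s^2c^2ST .
\end{equation}
At a finite point, $E$ can therefore vanish only if $sST=0$. But at such points $E=2$ or $E=2c^2$. Since also $E(\infty)>0$, the function $E$ is invertible in $\A$. Define
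\[
\tilde T=\frac{2c^2T}{E},\qquad F=s\tilde T .
\]
We have $1-\tilde T=(S+R-c^2T)/E$ and $(R-c^2T)(R+c^2T)=S(1+c^4T)$. As $R+c^2T=2c^2\ne0$ at each $p_j$, the function $1-\tilde T$ vanishes there to at least the order of $S$. Thus $\tilde T$ is admissible.

It remains to show that $|F|\le1$ on $i\R$. Note that $F\in\A$ and $F(0)=F(\infty)=0$. By \eqref{eq:disc}, $sSF^2+BF-sc^2T=0$, that is,
\begin{equation}\label{eq:quad}
SF(1+sF)=c^2T(s-F).
\end{equation}
Suppose that $|F|=1$ at some $s=i\omega$ with $|\omega|\ne1$. Then $y=1+sF$ is nonzero and $s-F=-F\bar y$, so \eqref{eq:quad} becomes
\[
S+T\,c^2\bar y/y=0 .
\]
If $|\omega|>1$, this contradicts $|T|<|S|$. If $0<|\omega|<1$, then $|\arg y|\le\arcsin|\omega|$. By \eqref{eq:arcsin}, $c^2\bar y/y=e^{-it\omega}$ with $t=2(\arcsin\omega+\arg y)/\omega\in[0,2\pi]$, which contradicts robustness. Since $F$ is continuous and vanishes at $0$ and $\infty$, we conclude that $|F(i\omega)|<1$ for $|\omega|\ne1$. Hence $\rho\le1$. \hfill\IEEEQED

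\subsection{Sharpness in Theorem~\ref{thm:delay}}\label{app:sharp}

For $P=1/(s-p)$ we have $\rho=p$, and $\tmax=2/p$ by \cite{mm}. The upper bound holds in our class of closed loops as well. Indeed, Lemma~\ref{lem:homotopy} with $\Delta_\lambda=(2-\lambda\tau s)/(2+\lambda\tau s)$ gives $\Delta_\lambda(p)\ne0$ for all $\lambda\in[0,1]$, and so $\tau p<2$.

For the constant $2\pi$, let $0<\tau<\tau'<2\pi$. The set $\Gamma=\{1/(1-e^{-i\psi}):0<\psi\le\tau'\}$ is a closed vertical half-line with real part $1/2$. Let $f$ map the unit disc conformally onto $\C\setminus\Gamma$ with $f(0)=0$, and let $x_0=f^{-1}(1)$. Truncate the Taylor series of $f(x_0x)$ far out and divide by its value at $x=1$. This gives a polynomial $g$ with $g(0)=0$ and $g(1)=1$ that maps the closed unit disc onto a compact set $\mathcal K$ disjoint from $\Gamma$. With $g^*$ denoting $g$ with conjugated coefficients, put
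\[
P_\delta=\frac{(s+1)^2}{(s-\delta^2)^2+1},\qquad
T_\delta=g\Bigl(\frac{\delta}{s-i+\delta}\Bigr)+g^*\Bigl(\frac{\delta}{s+i+\delta}\Bigr)+\frac{a_\delta}{s+1}+\frac{b_\delta}{(s+1)^2}.
\]
At the pole $i+\delta^2$, the sum of the first two terms tends to $1$ as $\delta\to0$. Hence $T_\delta$ is admissible for suitable real $a_\delta,b_\delta\to0$.

For $0\le\omega\le\tau'/\tau$, the distance from $T_\delta(i\omega)$ to $\mathcal K$ tends to zero uniformly, while the forbidden values $1/(1-e^{-it\omega})$, $0<t\le\tau$, lie in $\Gamma$. For $\omega\ge\tau'/\tau$, $T_\delta(i\omega)$ tends to zero uniformly, while the forbidden values have real part $1/2$. Negative frequencies follow by symmetry. By the argument principle, as in Proposition~\ref{prop:double}, $T_\delta$ is robust for $\Omega_\tau$ when $\delta$ is small, and its controller is rational and strictly proper. Since $\rho\ge|i+\delta^2|\ge1$, we get $\rho\,\tmax\ge\tau$. \hfill\IEEEQED

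\subsection{Proof of Theorem~\ref{thm:mimo}}\label{app:mimo}

Here $C_d$ denotes constants that depend only on $d$ and may change from line to line.

\begin{lemma}\label{lem:minors}
If all principal minors of $A\in\C^{d\times d}$ have modulus at most $1$, then $\|DAD^{-1}\|_2\le C_d$ for some positive diagonal $D$.
\end{lemma}
\begin{IEEEproof}
Let $\beta$ be the largest geometric mean of the $|a_{jk}|$ along a simple directed cycle, loops included. Let $D_k$ be the largest product of the numbers $|a_{ij}|/(\beta+1)$ along a path ending in $k$, the empty path giving $1$. Then all entries of $DAD^{-1}$ are at most $\beta+1$ in modulus, so it suffices to bound $\beta$. If $\beta\to\infty$ along a sequence of such matrices, a subsequence of $DAD^{-1}/\beta$ converges. The limit has a nonzero cycle, and all its principal minors vanish. But a shortest nonzero cycle has no chords, so the principal minor on its vertices is, up to sign, the product along the cycle. This is a contradiction.
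\end{IEEEproof}

Let $K$ be the given controller and $T=(I+KP)^{-1}KP$. Write $[\theta]=\operatorname{diag}(\theta)$ and
\[
\Delta_\theta=I+[\theta]V,\qquad H=VT,\qquad q_\theta=\det(I+H[\theta]),\qquad H_\theta=(I+H[\theta])^{-1}H .
\]
By assumption, no $q_\theta$ vanishes in the closed half plane, and each $\Delta_\theta K$ stabilizes $P$. Put $Q_\theta=(I+\Delta_\theta KP)^{-1}\Delta_\theta K$. Then $Q_\theta P=\Delta_\theta(I+T[\theta]V)^{-1}T$, and therefore
\begin{equation}\label{eq:vt}
VQ_\theta P=\Delta_\theta H_\theta .
\end{equation}

Choose $\log q_\theta$ continuous in $(\theta,s)$ with $\log q_0=0$, and let $M$ be the exponential of its mean over $[-1,1]^d$. Then $M$ is real and invertible in $\A$. Let $e$ range over the vertices of the cube. Since $q_\theta$ is affine in each $\theta_k$, \eqref{eq:remez} gives
\[
\exp(-c_0d)\max_e|q_e|\le|M|\le\max_e|q_e|
\]
throughout the closed half plane. By the corona theorem, $\sum_eb_eq_e/M=1$ with real $b_e\in\Hinf$ and $\|b_e\|_\infty\le C_d$. The functions $q_e/M$ are uniformly continuous in the closed disc. Hence the sum stays uniformly close to $1$ when $b_e(\zeta)$ is replaced by $b_e(r\zeta)$ with $r$ close to $1$. Approximating $b_e(r\zeta)/M$ by real polynomials $\beta_e(\zeta)$, we obtain $|\beta_eM|\le C_d$ and $|\sum_e\beta_eq_e-1|\le1/2$. The stable real-rational functions $\chi_e=\beta_eq_e/\sum_{e'}\beta_{e'}q_{e'}$ then satisfy
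\begin{equation}\label{eq:weights}
\sum_e\chi_e=1,\qquad|\chi_e|\le C_d\frac{|q_e|}{\max_{e'}|q_{e'}|}.
\end{equation}

Since $P$ is strictly proper, its stabilizing controllers are the $(I-QP)^{-1}Q$ for which $Q$, $QP$, $PQ$ and $P-PQP$ are stable. These conditions are preserved by affine combinations with stable scalar coefficients. Thus $Q'=\sum_e\chi_eQ_e$ defines a stabilizing controller $K'$, and $T'=Q'P$.

Fix a frequency, and let the vertex $f$ maximize $|q_f|$ there. From $I+H[e]=(I+H[f])(I+H_f[e-f])$ we get
\[
\frac{q_e}{q_f}=\det(I+H_f[e-f]),\qquad\frac{q_e}{q_f}H_e=\operatorname{adj}(I+H_f[e-f])\,H_f .
\]
The coefficients of the polynomial $\det(I+H_f[x])$ are the principal minors of $H_f$. By the first identity, this polynomial is bounded by $1$ when each $x_k\in\{0,-2f_k\}$. Inclusion--exclusion then shows that the minors are bounded by $1$. Lemma~\ref{lem:minors} gives a $D$ with $\|DH_fD^{-1}\|_2\le C_d$. Since $D$ commutes with $[e-f]$, the second identity gives $|q_e/q_f|\,\|DH_eD^{-1}\|_2\le C_d$ for every $e$, with the same $D$. By \eqref{eq:vt}, \eqref{eq:weights} and $\|\Delta_e\|_2\le2$,
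\[
\|DVT'D^{-1}\|_2\le2\sum_e|\chi_e|\,\|DH_eD^{-1}\|_2\le C_d .
\]
The inequality for $\mu$ is the usual scaling bound \cite{doyle}. \hfill\IEEEQED

\end{document}
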